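# GENERALIZED QUASIVARIATIONAL INEQUALITY PROBLEMS AND PARETO PROBLEMS WITH CLOSED BOUNDED CONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

B. T. Hung solved Pareto problems for a multivalued utility mapping with compact values by optimizing a strictly positive functional over these values. We determine when closed bounded convex values can be allowed instead. Let $D$ be a compact convex domain, and let $Y$ be a Banach space ordered by a nonzero convex cone whose dual cone has interior points. We keep Hung's constraint and semicontinuity assumptions and require his KKM condition for an open set of functionals. Then all the resulting Pareto quasi-optimization problems are solvable if and only if $D$ is finite-dimensional or $Y$ is reflexive. In these two cases we also solve the Pareto quasivariational inclusion problems. In every other case we construct an unsolvable quasi-optimization problem whose utility mapping is Hausdorff continuous and has convex graph in the decision variable.

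**Key words:** quasivariational inequality, Pareto quasi-optimization, support functional, reflexivity, continuous selection.

**AMS Mathematics classification:** 49J53, 90C29, 90C48, 46B10, 54C65.

## 1 Introduction

In what follows, $X$ and $Z$ are real Hausdorff locally convex spaces, $D\subseteq X$ is nonempty, compact and convex, and $K\subseteq Z$ is nonempty. The elements of $K$ are called *scenarios*. Further, $Y$ is a real Banach space, and its dual $Y^*$ carries the norm topology. We fix a convex cone $C\ne\{0\}$ in $Y$, with $0\in C$, whose dual cone
$$C':=\{\xi\in Y^*:\langle\xi,c\rangle\ge0\text{ for all }c\in C\}$$
has nonempty interior. The positive cones of $\ell^1$ and $L^1$ are examples. Every $\xi\in\operatorname{int}C'$ is strictly positive on $C\setminus\{0\}$.

Let $\mathcal B(Y)$ be the family of nonempty closed bounded convex subsets of $Y$. Consider mappings $P_1,P_2:D\to2^D$ and $Q:D\times D\to2^K$ with nonempty values, and a mapping $F:K\times D\times D\to\mathcal B(Y)$. Each $\xi\in\operatorname{int}C'$ defines two generalized quasivariational inequality problems.

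$(A_\xi)$ Find $\bar x\in P_1(\bar x)$ such that
$$\sup_{z\in F(y,\bar x,\bar x)}\langle\xi,z\rangle\le\sup_{z\in F(y,t,\bar x)}\langle\xi,z\rangle\quad\text{for all }t\in P_2(\bar x),\ y\in Q(t,\bar x).$$

$(B_\xi)$ Find $\bar x\in P_1(\bar x)$ such that
$$\inf_{z\in F(y,\bar x,\bar x)}\langle\xi,z\rangle\le\inf_{z\in F(y,t,\bar x)}\langle\xi,z\rangle\quad\text{for all }t\in P_2(\bar x),\ y\in Q(t,\bar x).$$

Hung [7] studied these problems for $F$ with compact values, extending a scalar problem of Luc and Tan [9]. From their solutions he obtained solutions of Pareto quasi-equilibrium, quasivariational inclusion and quasi-optimization problems. Compactness enters because this step needs the extrema to be attained.

On a single set in $\mathcal B(Y)$, attainment can be restored by perturbing $\xi$, according to the Bishop–Phelps theorem [1]. Here that is not enough. Perturbing $\xi$ moves the solution $\bar x$, and with it the sets $F(y,\bar x,\bar x)$. Moreover, one point $\bar x$ has to serve all its scenarios.

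The purpose of this article is to find exactly how far the compactness assumption can be relaxed in this direction. We call the data *lower admissible* if they satisfy the constraint and semicontinuity assumptions used in [7] for $(B_\xi)$, and if the KKM condition (iv) of [7, Theorem 3.11] holds for a nonempty open set of functionals (Definition 2.2).

**Theorem 1.1.** *For $D$, $Y$ and $C$ as above, the following statements are equivalent.*

(a) *Every Pareto quasi-optimization problem on $D$ with lower admissible data and utility values in $\mathcal B(Y)$ has a solution.*

(b) *$D$ is finite-dimensional or $Y$ is reflexive.*

The reflexive case needs only weak compactness and the argument of [7]. The contribution lies in the other two cases, for which we know of no earlier result.

For finite-dimensional $D$, Section 3 produces a point $\bar x$ that solves $(B_\xi)$ for so many $\xi$ that *every* set in $\mathcal B(Y)$ is supported by one of them. Sections 4 and 5 apply this to the Pareto problems. Section 6 gives a counterexample for every infinite-dimensional $D$, every nonreflexive $Y$ and every cone $C$ as above. If $Y$ contains $c_0$, two scenarios suffice. For Hausdorff continuous $F$, one scenario never suffices, and in $\ell^1$ no finite set $K$ does.

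The closest tools in the literature are the results of Veselý [14] and De Bernardi [4, 5] on selections and connectedness of support points and support functionals. Their connectedness results for functionals need extra assumptions, such as a Fréchet smooth renorming, so we prove the auxiliary lemma that we use. Our topological argument follows Uspenskij's selection theorem [13]; see also Gutev and Valov [6].

## 2 Preliminaries

We write $B_Y$ for the closed unit ball and $d_H$ for the Hausdorff distance. For a nonempty bounded set $G\subseteq Y$, put
$$m(\xi,G):=\inf_{z\in G}\langle\xi,z\rangle,\qquad \Sigma(G):=\{\xi\in Y^*:\text{this infimum is attained}\}.$$
Then
$$|m(\xi,G)-m(\xi',G')|\le\|\xi\|\,d_H(G,G')+\|\xi-\xi'\|\sup_{z\in G'}\|z\|.\tag{2.1}$$

**Definition 2.1** (see [7]). A multivalued mapping $G$ into $Y$ is *upper* (respectively, *lower*) *$C$-continuous* if, for every $\bar p$ and $\varepsilon>0$, all $p$ near $\bar p$ satisfy
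$$G(p)\subseteq G(\bar p)+\varepsilon B_Y+C\qquad(\text{respectively, }G(\bar p)\subseteq G(p)+\varepsilon B_Y-C).$$

A Hausdorff continuous mapping has both properties, for $C$ and for $-C$.

**Definition 2.2.** The data $(P_1,P_2,Q,F)$ are *lower admissible* if the following conditions hold.

(H1) The set $W:=\{x\in D:x\in P_1(x)\}$ is closed, each $P_2^{-1}(t)$ is open in $D$, and $\operatorname{co}P_2(x)\subseteq P_1(x)$ for all $x$.

(H2) Each $Q(t,\cdot)$ is lower semicontinuous.

(H3) Each $F(\cdot,t,\cdot)$ is lower $(-C)$-continuous, and $(y,x)\mapsto F(y,x,x)$ is upper $C$-continuous.

(H4) There is a nonempty open convex subset $\Omega$ of $Y^*$, contained in $C'$, with the following property. Whenever $\xi\in\Omega$ and $x\in\operatorname{co}\{t_1,\dots,t_n\}\subseteq D$, some index $j$ satisfies
$$m(\xi,F(y,x,x))\le m(\xi,F(y,t_j,x))\quad\text{for all }y\in Q(t_j,x).$$

The data are *upper admissible* if the same holds with "upper" and "lower" interchanged in (H3), and with suprema in place of infima in (H4).

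We use three classical theorems.

**Theorem 2.3** (Fan–Browder, see [3]). *A mapping $N:D\to2^D$ with nonempty convex values and open inverse values $N^{-1}(t)$ has a fixed point.*

**Theorem 2.4** (Michael [11]). *Let $T$ be compact Hausdorff and let $G:T\to\mathcal B(Y)$ be lower semicontinuous. Then a continuous selection of $G$ passes through each point of its graph.*

**Theorem 2.5** (James, see [8] and [10, Section 1.13]). *Let $E$ be a nonreflexive Banach space. Then some functional in $E^*$ does not attain its norm. Moreover, there are $b_n\in B_E$ and $\eta_k\in B_{E^*}$ such that $\langle\eta_k,b_n\rangle=\frac12$ for $k\le n$ and $\langle\eta_k,b_n\rangle=0$ for $k>n$.*

## 3 Existence of solutions with attained extrema

For lower admissible data, put
$$\mathcal S:=\{(\xi,x)\in\Omega\times D:x\text{ solves }(B_\xi)\}.$$
For upper admissible data, define $\mathcal S$ by means of $(A_\xi)$. We begin with the fixed point argument of [7, Proposition 3.1], allowing the functional to depend on $x$.

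**Proposition 3.1.** *For lower or upper admissible data, $\mathcal S$ is closed in $\Omega\times D$. For every continuous $\sigma:D\to\Omega$ there is $x\in D$ with $(\sigma(x),x)\in\mathcal S$.*

*Proof.* In the lower case put
$$\varphi_t(\xi,y,x):=m(\xi,F(y,t,x))-m(\xi,F(y,x,x)).$$
In the upper case use suprema. By (H3), (2.1) and the inclusion $\Omega\subseteq C'$, each $\varphi_t$ is upper semicontinuous on $\Omega\times K\times D$. Hence, by (H2), the set
$$O_t:=\{(\xi,x)\in\Omega\times D:\varphi_t(\xi,y,x)<0\text{ for some }y\in Q(t,x)\}$$
is open. The complement of $\mathcal S$ is the union of the open sets $\Omega\times(D\setminus W)$ and $O_t\cap(\Omega\times P_2^{-1}(t))$, $t\in D$. Thus $\mathcal S$ is closed.

Suppose that $(\sigma(x),x)\notin\mathcal S$ for all $x$. Then
$$N(x):=\{t\in P_2(x):x\notin W\text{ or }(\sigma(x),x)\in O_t\}$$
is always nonempty. The mapping $N$ has open inverse values, and so does $\operatorname{co}N$. Theorem 2.3 gives $x\in\operatorname{co}N(x)\subseteq P_1(x)$. Therefore $x\in W$, and $x$ is a convex combination of points $t_j$ with $(\sigma(x),x)\in O_{t_j}$. This contradicts (H4). □

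The next lemma is a parametric form of the Brøndsted–Rockafellar principle [2]. The quadratic gap function in its proof is a familiar device from monotone operator theory; see [12].

**Lemma 3.2.** *Let $T$ be compact Hausdorff, let $G:T\to\mathcal B(Y)$ be Hausdorff continuous, and let $\sigma:T\to Y^*$ be continuous. For each $\varepsilon>0$ there is a continuous $\xi:T\to Y^*$ with*
$$\|\xi(p)-\sigma(p)\|<\varepsilon\quad\text{and}\quad\xi(p)\in\Sigma(G(p))\qquad(p\in T).$$

*Proof.* We first record a selection principle. Suppose that $\Psi(p,\xi,z)$ is continuous, is convex in $(\xi,z)$, and for every $p$ takes a value below $\delta$ on $Y^*\times G(p)$. Then points of $Y^*\times G(p)$ with $\Psi<\delta$ can be chosen continuously in $p$. Indeed, Theorem 2.4 gives local choices with constant $\xi$, and a partition of unity combines them.

Put $\delta_n:=4^{-n}\varepsilon^2/64$. We construct continuous maps $\xi_n,z_n$ such that $z_n(p)\in G(p)$ and
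$$\langle\xi_n(p),z_n(p)\rangle-m(\xi_n(p),G(p))<\delta_n.\tag{3.1}$$
Take $\xi_0=\sigma$; the selection principle gives $z_0$. Given $\xi_n,z_n$, and suppressing $p$, define
$$\Psi(\xi,z):=\langle\xi_n,z-z_n\rangle+\langle\xi,z_n\rangle-m(\xi,G)+\tfrac12\|z-z_n\|^2+\tfrac12\|\xi-\xi_n\|^2.$$
This function is jointly continuous in $(p,\xi,z)$ and convex in $(\xi,z)$.

We claim that $\inf_{Y^*\times G}\Psi\le0$. Let
$$q(z):=\langle\xi_n,z-z_n\rangle+\tfrac12\|z-z_n\|^2,\qquad v:=\inf_Gq.$$
Separating the strict epigraph of $q$ from $G\times\{v\}$ gives an affine function $\langle\xi,z-z_n\rangle+\beta$ that is at most $q$ on $Y$ and at least $v$ on $G$. The first property gives $\beta\le-\frac12\|\xi-\xi_n\|^2$. The second gives $v\le m(\xi,G)-\langle\xi,z_n\rangle+\beta$. Together they prove the claim.

Choose $\xi_{n+1}$ and $z_{n+1}\in G$ continuously, with $\Psi(\xi_{n+1},z_{n+1})<\delta_{n+1}$. We have
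$$\Psi(\xi,z)-\big[\langle\xi,z\rangle-m(\xi,G)\big]=\tfrac12\|z-z_n\|^2+\tfrac12\|\xi-\xi_n\|^2-\langle\xi-\xi_n,z-z_n\rangle\ge0,$$
so (3.1) holds for $n+1$. Also $\langle\xi_n,z_{n+1}-z_n\rangle>-\delta_n$ and $\langle\xi_{n+1},z_n\rangle\ge m(\xi_{n+1},G)$. Therefore
$$\|z_{n+1}-z_n\|^2+\|\xi_{n+1}-\xi_n\|^2<2(\delta_n+\delta_{n+1})\le(2^{-n}\varepsilon/4)^2.$$
Both sequences converge uniformly. Their limits satisfy $\|\xi-\sigma\|\le\varepsilon/2$, $z\in G$ and $\langle\xi,z\rangle=m(\xi,G)$. □

We can now prove the main existence theorem. Note that $\bar x$ is chosen before $G$.

**Theorem 3.3.** *Suppose that $D$ is finite-dimensional or $Y$ is reflexive.*

(i) *For lower admissible data there is $\bar x\in D$ with the following property: for every $G\in\mathcal B(Y)$ there is $\xi\in\Omega$ such that $\bar x$ solves $(B_\xi)$ and $\xi$ attains its infimum on $G$.*

(ii) *For upper admissible data the same holds with $(A_\xi)$ and the supremum.*

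*Proof.* Since $G$ can be replaced by $-G$, in both cases it suffices to find $\bar x$ such that $\{\xi:(\xi,\bar x)\in\mathcal S\}$ meets every $\Sigma(G)$. If $Y$ is reflexive, then $\Sigma(G)=Y^*$, and we apply Proposition 3.1 with constant $\sigma$.

Let $\dim D=d<\infty$, and suppose that no such $\bar x$ exists. The mapping
$$\Phi(x):=\{\xi\in\Omega:(\xi,x)\notin\mathcal S\}$$
has open graph. For each $x$ there is $G_x\in\mathcal B(Y)$ with $\Omega\cap\Sigma(G_x)\subseteq\Phi(x)$. In particular, $\Phi(x)\ne\emptyset$ by Lemma 3.2. We construct a continuous selection of $\Phi$, which contradicts Proposition 3.1.

*Step 1. Every compact $L\subseteq\Phi(x)$ can be contracted to a point within a nonempty compact set $L'$ with $L\subseteq L'\subseteq\Phi(x)$.*

We may assume that $L\ne\emptyset$. Let $T\subseteq\Omega$ be the union of the segments joining a fixed point of $L$ to all points of $L$. This set is compact and contractible. Choose $\varepsilon>0$ with
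$$T+\varepsilon B_{Y^*}\subseteq\Omega,\qquad L+\varepsilon B_{Y^*}\subseteq\Phi(x).$$
Lemma 3.2 gives a continuous $r:T\to\Sigma(G_x)$ with $\|r(\xi)-\xi\|<\varepsilon$. Then $r(T)\subseteq\Phi(x)$. Inside $\Phi(x)$, the inclusion of $L$ is homotopic to $r|_L$ along segments. The map $r|_L$ is null-homotopic there because $T$ is contractible. Let $L'$ be the image of the combined homotopy.

*Step 2. There are finite open covers $\mathcal U_0,\dots,\mathcal U_d$ of $D$, and nonempty compact sets $L_{i,U}$ for $U\in\mathcal U_i$, with these properties:*

- *$L_{i,U}\subseteq\Phi(x)$ for all $x\in\operatorname{cl}U$;*
- *the union of the sets $L_{j,V}$ with $j<i$ and $V\cap U\ne\emptyset$ lies in $L_{i,U}$ and can be contracted within it.*

Suppose that the covers with indices below $i$ have been constructed. For $x\in D$, apply Step 1 to
$$L:=\bigcup\{L_{j,V}:j<i,\ V\in\mathcal U_j,\ x\in\operatorname{cl}V\}\subseteq\Phi(x).$$
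Since $L'$ is compact and $\Phi$ has open graph, $x$ has an open neighborhood $U$ with $L'\subseteq\Phi(x')$ for all $x'\in\operatorname{cl}U$. Shrink $U$ so that it misses each earlier $V$ whose closure does not contain $x$. Put $L_{i,U}:=L'$, and pass to a finite subcover.

*Step 3. Construction of the selection.*

The set $D$ is homeomorphic to a $d$-simplex. Triangulate it so finely that every closed simplex lies in a member of each cover. For each $i$-simplex $\Delta$, choose $U(\Delta)\in\mathcal U_i$ containing it.

We define $\sigma$ on successive skeleta so that $\sigma(\Delta)\subseteq L_{i,U(\Delta)}$. At a vertex, take any point of the prescribed set. If $\Delta'$ is a proper face of $\Delta$, then $U(\Delta')$ meets $U(\Delta)$. By Step 2, $\sigma|_{\partial\Delta}$ is therefore null-homotopic in $L_{i,U(\Delta)}$, and it extends over $\Delta$ with values in this set. The resulting map is continuous and satisfies $\sigma(x)\in\Phi(x)$ for all $x$. □

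## 4 Pareto quasivariational inclusion and quasi-equilibrium problems

In this section we apply Theorem 3.3 to four problems from [7]. Each asks for $\bar x\in P_1(\bar x)$ such that the corresponding relation holds for all $t\in P_2(\bar x)$ and $y\in Q(t,\bar x)$:
$$\begin{aligned}
&\text{(UPQVIP)}&&F(y,t,\bar x)\not\subseteq F(y,\bar x,\bar x)-(C\setminus\{0\}),\\
&\text{(LPQVIP)}&&F(y,\bar x,\bar x)\not\subseteq F(y,t,\bar x)+(C\setminus\{0\}),\\
&\text{(UPQEP)}&&F(y,t,\bar x)\not\subseteq-(C\setminus\{0\}),\\
&\text{(LPQEP)}&&F(y,t,\bar x)\cap-(C\setminus\{0\})=\emptyset.
\end{aligned}$$

**Corollary 4.1.** *Suppose that $D$ is finite-dimensional or $Y$ is reflexive.*

(i) *For upper admissible data, (UPQVIP) has a solution. So does (UPQEP), provided that $F(y,x,x)\cap C\ne\emptyset$ for all $y,x$.*

(ii) *For lower admissible data, (LPQVIP) has a solution. So does (LPQEP), provided that $F(y,x,x)\subseteq C$ for all $y,x$.*

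*Proof.* Take $\bar x$ from Theorem 3.3, and fix $t\in P_2(\bar x)$ and $y\in Q(t,\bar x)$.

(i) Apply the theorem with $G=F(y,t,\bar x)$, and let $z$ maximize the resulting $\xi$ on $G$. Then $\langle\xi,z\rangle\ge\langle\xi,w\rangle$ for all $w\in F(y,\bar x,\bar x)$. Strict positivity of $\xi$ gives $z\notin F(y,\bar x,\bar x)-(C\setminus\{0\})$. Under the additional assumption, $\langle\xi,z\rangle\ge0$, so $z\notin-(C\setminus\{0\})$.

(ii) Take $G=F(y,\bar x,\bar x)$, and let $z$ minimize the resulting $\xi$ on $G$. Then $\langle\xi,z\rangle\le m(\xi,F(y,t,\bar x))$, so $z\notin F(y,t,\bar x)+(C\setminus\{0\})$. Under the additional assumption, $\xi$ is nonnegative on $F(y,t,\bar x)$. □

With compact values, a single strictly positive functional is enough in [7]. The next two examples explain why (H4) asks for an open set.

**Example 4.2.** Let $Y$ be nonreflexive. Choose $\xi_0\in\operatorname{int}C'$ and $e\in C$ with $\langle\xi_0,e\rangle=1$, and put $E:=\ker\xi_0$. By Theorem 2.5 there is a continuous affine function $g$ on $E$ that is positive on $B_E$ and has infimum $0$ there. Take one scenario, $P_1\equiv P_2\equiv D=[0,1]$, and
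$$F(y,t,x):=\{v+(2-|t-x|)g(v)e:v\in B_E\}.$$
This mapping is Hausdorff continuous and has values in $\mathcal B(Y)$. The inequality in (H4) holds for $\xi_0$, because $m(\xi_0,F(y,t,x))=0$ identically. However, $F(y,x,x)\subseteq F(y,t,x)+(C\setminus\{0\})$ whenever $t\ne x$. Thus (LPQVIP) has no solution.

**Example 4.3.** The assumption $\operatorname{int}C'\ne\emptyset$ cannot be replaced by the existence of strictly positive functionals. Let $C$ be the positive cone of $c_0$ and let $F\equiv B_{c_0}$. The inequality in (H4) holds for every functional. Yet $B_{c_0}\subseteq B_{c_0}+(C\setminus\{0\})$, so (LPQVIP) has no solution.

## 5 Pareto quasi-optimization problem

For $G\subseteq Y$, let $\operatorname{PMin}(G|C)$ be the set of all $z\in G$ with $z\notin G+(C\setminus\{0\})$. From now on $P_1=P_2=P$, and $Q(t,x)=Q(x)$ does not depend on $t$. The Pareto quasi-optimization problem is the following.

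(PQOP) Find $\bar x\in P(\bar x)$ such that
$$F(y,\bar x,\bar x)\cap\operatorname{PMin}\big(F(y,P(\bar x),\bar x)\,|\,C\big)\ne\emptyset\quad\text{for all }y\in Q(\bar x).$$

In [7, Section 6] the set $P(\bar x)$ is placed in the third argument. We place it in the second, which is the argument varied in $(B_\xi)$.

**Corollary 5.1.** *If $D$ is finite-dimensional or $Y$ is reflexive, then (PQOP) has a solution for all lower admissible data.*

*Proof.* Suppose that $\bar x$ solves $(B_\xi)$, that $y\in Q(\bar x)$, and that $\xi$ attains its infimum on $F(y,\bar x,\bar x)$ at $z$. Then $z$ minimizes the strictly positive functional $\xi$ on $F(y,P(\bar x),\bar x)$, so it is a Pareto point of this set. Theorem 3.3 provides one $\bar x$ for which such a $\xi$ exists for every $y$. □

Two further cases of existence show what a counterexample must involve.

**Theorem 5.2.** *Let the data be lower admissible, and let $(y,x)\mapsto F(y,x,x)$ be Hausdorff continuous. Then (PQOP) has a solution, whatever the dimension of $D$, in each of the following cases:*

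(i) *$Q$ is single-valued;*

(ii) *$Y=\ell^1$ and $K$ is compact.*

*Proof.* (i) Write $Q(x)=\{q(x)\}$. The map $q$ is continuous by (H2). Lemma 3.2 gives a continuous $\sigma:D\to\Omega$ with $\sigma(x)\in\Sigma(F(q(x),x,x))$. Apply Proposition 3.1 and the argument of Corollary 5.1.

(ii) The family $\mathcal G$ of all sets $F(y,x,x)$ is compact for $d_H$. By Proposition 3.1 and the argument of Corollary 5.1, it suffices to find $\xi\in\Omega\cap\bigcap_{G\in\mathcal G}\Sigma(G)$.

Let $R_Nz$ be $z$ with its first $N$ coordinates replaced by zero. For $\varepsilon>0$, let $V_\varepsilon$ consist of those $\xi\in\ell^\infty$ for which there are $N$ and $\delta>0$ such that
$$G\in\mathcal G,\quad z\in G,\quad\langle\xi,z\rangle<m(\xi,G)+\delta\quad\Longrightarrow\quad\|R_Nz\|<\varepsilon.$$
This set is open, since $\mathcal G$ is uniformly bounded. We show that it is dense.

Fix $\zeta\in\ell^\infty$ and $r>0$. Put $\delta:=r\varepsilon/4$ and
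$$\Theta:=\{\zeta+\eta:\eta\text{ is finitely supported},\ \|\eta\|\le r\}.$$
By (2.1), there are $G_1,\dots,G_n\in\mathcal G$ such that each function $m(\cdot,G)$, $G\in\mathcal G$, is within $\delta/2$ of some $m(\cdot,G_i)$ on $\Theta$. Choose $\xi\in\Theta$ that minimizes $\sum_i m(\cdot,G_i)$ on $\Theta$ up to $\delta$.

Take $N$ beyond the support of $\xi-\zeta$. By fixing an almost minimizing point in each $G_i$, we can take $N$ so large that
$$m(\xi',G_i)\le m(\xi,G_i)+\delta/n\qquad(i=1,\dots,n)$$
for every $\xi'\in\Theta$ that agrees with $\xi$ in the first $N$ coordinates. For such $\xi'$, the choice of $\xi$ then gives $m(\xi',G_i)\ge m(\xi,G_i)-2\delta$ for each $i$. Hence $m(\xi',G)\ge m(\xi,G)-3\delta$ for all $G\in\mathcal G$. Taking the infimum of $\langle\xi',z\rangle$ over these $\xi'$, we get
$$\langle\xi,z\rangle-r\|R_Nz\|\ge m(\xi,G)-3\delta\qquad(z\in G\in\mathcal G).$$
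Thus $\xi\in V_\varepsilon$, which proves density.

By Baire's theorem there is $\xi\in\Omega\cap\bigcap_kV_{1/k}$. Each minimizing sequence for $\xi$ in a set $G\in\mathcal G$ is totally bounded, so the infimum is attained. □

## 6 Pareto quasi-optimization problems without solutions

In this section $D$ is infinite-dimensional and $P\equiv D$. The utility mappings will not depend on their last argument, so we write $F(y,t)$.

We first choose a convenient norm. Fix $\xi_0\in\operatorname{int}C'$ and $e\in C$ with $\langle\xi_0,e\rangle=1$, and let $E:=\ker\xi_0$. Since $\xi_0$ is an interior point, there is $\Lambda>0$ with $\|c-\langle\xi_0,c\rangle e\|\le\Lambda\langle\xi_0,c\rangle$ for all $c\in C$. After an equivalent renorming we may therefore assume that
$$\|v+se\|=\|v\|+|s|\quad(v\in E,\ s\in\mathbb R),\qquad C\subseteq\widehat C:=\{v+se:v\in E,\ \|v\|\le s\}.$$
Then $\|\xi_0\|=1$, and $\|c\|\le2\langle\xi_0,c\rangle$ on $\widehat C$. The dual cone $\widehat C'\subseteq C'$ contains the ball of radius $\frac12$ about $\xi_0$. Each nonzero element of $\widehat C'$ is a positive multiple of an element of
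$$\Xi:=\{\xi\in Y^*:\langle\xi,e\rangle=\|\xi\|=1\}.$$

Infinite dimension is used only through the following standard fact.

**Lemma 6.1.** *There are continuous affine functions $\ell_k$ on $D$ such that the range of $x\mapsto(\ell_k(x))_{k\ge1}$ contains $[-1,1]^{\mathbb N}$.*

*Proof.* The set $D-D$ is convex and symmetric, so it absorbs its infinite-dimensional span. We can thus choose inductively $v_k=p_k-q_k$, with $p_k,q_k\in D$, and $x_k^*\in X^*$, such that $\langle x_j^*,v_k\rangle$ equals $1$ for $j=k$ and $0$ otherwise. For $s\in[-1,1]^{\mathbb N}$, the series
$$x(s):=\sum_{k\ge1}2^{-k-1}(p_k+q_k+s_kv_k)$$
converges to a point of the compact convex set $D$. Put $\ell_k(x):=2^{k+1}\langle x_k^*,x-x(0)\rangle$. Then $\ell_k(x(s))=s_k$. □

We fix these functions and put $L_k:=1+\max_D|\ell_k|$ and $w_k:=2^{-k}L_k^{-2}$.

The next proposition constructs admissible problems in which, for $\xi$ near $\xi_0$, all scenarios have the same scalarized objective up to an additive constant. It uses domination only along $e$, so it applies to every cone $C$ under consideration.

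**Proposition 6.2.** *Let $G:K\to2^Y$ and $H:D\to2^Y$ be Hausdorff continuous, with nonempty convex values contained in a fixed ball. Assume that $m(\xi_0,G(y))=0$ for all $y$, and that*
$$\alpha H(t)+(1-\alpha)H(t')\subseteq H(\alpha t+(1-\alpha)t')+\mathbb R_+e\qquad(0\le\alpha\le1).\tag{6.1}$$
*For every $\varepsilon>0$ there is a Hausdorff continuous $F:K\times D\to\mathcal B(Y)$ with the following properties.*

(i) *Each $F(y,\cdot)$ has convex graph.*

(ii) *With $P\equiv D$ and any lower semicontinuous $Q:D\to2^K$ with nonempty values, the data are lower admissible.*

(iii) *If $F(y,x)\cap\operatorname{PMin}(F(y,D)|C)\ne\emptyset$, then there is $\xi\in\Xi$ such that $x$ minimizes $m(\xi,H(\cdot))$ on $D$, and $G(y)$ contains a minimizing sequence for $\xi$ of diameter at most $\varepsilon$.*

*Proof.* Let $\kappa:=\varepsilon/16$. Choose $\tau>0$ with $\tau H(D)\subseteq\kappa B_Y$, and put
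$$F_0(y,t):=G(y)+\tau H(t),$$
$$F_1(y,t):=\{z\in F_0(y,t)+\widehat C:\langle\xi_0,z\rangle\le2\kappa\},\qquad F(y,t):=\operatorname{cl}F_1(y,t).$$
Let $R>0$ be such that all values of $F_0$ lie in $RB_Y$. Since $|m(\xi_0,F_0(y,t))|\le\kappa$, the sets $F_1(y,t)$ are nonempty. If $a+c\in F_1(y,t)$ with $a\in F_0(y,t)$ and $c\in\widehat C$, then $\langle\xi_0,c\rangle\le3\kappa$, and so
$$\|c\|\le6\kappa.\tag{6.2}$$
Thus the values of $F$ are bounded. By (6.1), $F_1(y,\cdot)$ has convex graph. This gives (i) and shows that $F$ has values in $\mathcal B(Y)$.

To check continuity, let $p,p'\in K\times D$ satisfy $d_H(F_0(p),F_0(p'))<\delta\le\kappa/2$. Given $z=a+c\in F_1(p)$, choose $a',a''\in F_0(p')$ with $\|a-a'\|<\delta$ and $\langle\xi_0,a''\rangle\le3\kappa/2$. Put $s:=2\delta/\kappa$. The point $(1-s)(a'+c)+sa''$ belongs to $F_1(p')$, because its $\xi_0$-value is at most $2\kappa+\delta-s\kappa/2=2\kappa$. Its distance from $z$ is at most $\delta+s(2R+6\kappa)$. By symmetry in $p$ and $p'$, $F$ is Hausdorff continuous.

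(ii) Only (H4) remains to be checked. Let $\Omega$ be the open ball about $\xi_0$ of radius $\rho:=\min\{1/2,\kappa/(3R)\}$, and let $\xi\in\Omega$. Since $\xi\in\widehat C'$, we have $m(\xi,F(y,t))\ge m(\xi,F_0(y,t))$. Conversely, let $a\in F_0(y,t)$ satisfy $\langle\xi,a\rangle<m(\xi,F_0(y,t))+\kappa/3$. Then
$$\langle\xi_0,a\rangle\le m(\xi_0,F_0(y,t))+2\rho R+\kappa/3\le2\kappa,$$
so $a\in F(y,t)$. Hence
$$m(\xi,F(y,t))=m(\xi,G(y))+\tau\,m(\xi,H(t))\qquad(\xi\in\Omega).$$
The last term is convex in $t$ by (6.1). An index $j$ that maximizes $m(\xi,H(t_j))$ therefore satisfies (H4) for all $y\in K$ at once.

(iii) Let $z$ belong to the given intersection. The set $M:=F_0(y,D)+\widehat C$ is convex and has interior points. If $z$ were one of them, then $z-se\in M$ for some $s>0$. Since $\langle\xi_0,z-se\rangle<2\kappa$, this would give $z-se\in F(y,D)$, contradicting Pareto minimality.

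Consequently there is $\xi\ne0$ with $\langle\xi,z\rangle\le\inf_M\xi$. Necessarily $\xi\in\widehat C'$, and we normalize it to lie in $\Xi$. Write $z=\lim_j(a_j+\tau h_j+c_j)$, where the sums belong to $F_1(y,x)$, and $a_j\in G(y)$, $h_j\in H(x)$, $c_j\in\widehat C$. Then
$$\lim_j\big[\langle\xi,a_j\rangle+\tau\langle\xi,h_j\rangle+\langle\xi,c_j\rangle\big]\le m(\xi,G(y))+\tau\inf_{t\in D}m(\xi,H(t)).$$
The three terms on the left are at least $m(\xi,G(y))$, $\tau m(\xi,H(x))$ and $0$, respectively. Thus $x$ minimizes $m(\xi,H(\cdot))$, and $(a_j)$ is a minimizing sequence in $G(y)$. By (6.2), $\|a_j-z\|\le8\kappa$ for all large $j$. A tail of $(a_j)$ therefore has diameter at most $\varepsilon$. □

In the main example, a solution $x$ is forced to encode the tail infima of its supporting functional along a James sequence. One scenario in $Q(x)$ uses this information to prevent attainment.

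**Theorem 6.3.** *Let $D$ be infinite-dimensional and let $Y$ be nonreflexive. There are lower admissible data for which (PQOP) has no solution and which have these additional properties:*

(i) *$P\equiv D$;*

(ii) *$K\subseteq c_0$, and $Q$ is lower semicontinuous with countable compact values;*

(iii) *$F:K\times D\to\mathcal B(Y)$ is Hausdorff continuous, and each $F(y,\cdot)$ has convex graph.*

*Proof.* The hyperplane $E$ is nonreflexive. Take $b_n,\eta_k$ from Theorem 2.5, and extend $\eta_k$ to $Y$ by $\langle\eta_k,e\rangle=0$. Then $\|\eta_k\|\le1$.

*The utility mapping.* Put $K:=\{y\in c_0:0\le y_n\le2\text{ for all }n\}$ and $V_k:=\operatorname{co}\{b_n:n\ge k\}$. Define
$$G(y):=\operatorname{co}\{b_n+(y_n+1/n)e:n\ge1\},$$
$$H(t):=\Big\{\sum_{k\ge1}w_k\big[(L_k-\ell_k(t))v_k+\tfrac12\ell_k(t)^2e\big]:v_k\in V_k\text{ for all }k\Big\}.$$
The mapping $G$ is bounded and $1$-Lipschitz for $d_H$, and $m(\xi_0,G(y))=0$. The $k$th term in the definition of $H$ has norm at most $3\cdot2^{-k}$, so $H$ is bounded and Hausdorff continuous. The functions $L_k-\ell_k$ are positive and affine, the sets $V_k$ are convex, and the functions $\ell_k^2$ are convex. Hence $H$ has convex values and satisfies (6.1). Let $F$ be given by Proposition 6.2 with $\varepsilon=1/4$.

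For $\xi\in\Xi$, put $\mu_k(\xi):=\inf_{n\ge k}\langle\xi,b_n\rangle\in[-1,1]$. Completing squares gives
$$m(\xi,H(t))=\gamma(\xi)+\tfrac12\sum_kw_k\big(\ell_k(t)-\mu_k(\xi)\big)^2,$$
where $\gamma(\xi)$ does not depend on $t$. By Lemma 6.1,
$$x\text{ minimizes }m(\xi,H(\cdot))\text{ on }D\iff\ell_k(x)=\mu_k(\xi)\text{ for all }k.\tag{6.3}$$

*The scenarios.* Define
$$u_k(x):=\min\big\{1,\max\{-1,\ell_1(x),\dots,\ell_k(x)\}\big\}.$$
These continuous functions increase with $k$ to a pointwise limit $u_\infty$. For $k\in\mathbb N\cup\{\infty\}$, define $y^k(x)\in K$ by
$$y_n^k(x):=\max\{u_k(x)-u_n(x),0\},$$
and put $Q(x):=\{y^k(x):k\in\mathbb N\cup\{\infty\}\}$.

Since $\|y^k(x)-y^\infty(x)\|\le u_\infty(x)-u_k(x)\to0$, the set $Q(x)$ is compact. For finite $k$, the map $y^k$ is continuous, because its coordinates vanish for $n\ge k$. An open set that meets $Q(x)$ contains $y^k(x)$ for some finite $k$. Therefore $Q$ is lower semicontinuous, and the data are lower admissible.

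*Nonexistence.* Suppose that $x$ solves (PQOP), and take $y:=y^\infty(x)$. Proposition 6.2(iii) provides $\xi\in\Xi$ and a minimizing sequence $(a_j)$ for $\xi$ in $G(y)$ of diameter at most $1/4$. By (6.3), $\ell_k(x)=\mu_k:=\mu_k(\xi)$ for all $k$. The numbers $\mu_k$ increase to $\mu:=\liminf_n\langle\xi,b_n\rangle$. Hence $u_k(x)=\mu_k$ and $y_n=\mu-\mu_n$. It follows that
$$\big\langle\xi,b_n+(y_n+1/n)e\big\rangle=\mu+\big(\langle\xi,b_n\rangle-\mu_n\big)+1/n\ge\mu+1/n.\tag{6.4}$$
The lower limit of the left side is $\mu$, so $m(\xi,G(y))=\mu$.

Write $a_j=\sum_n\lambda_n^j\big(b_n+(y_n+1/n)e\big)$ as a finite convex combination. By (6.4), $\sum_n\lambda_n^j/n\to0$. Thus $\lambda_n^j\to0$ for each fixed $n$. Choose $k$ beyond the support of $\lambda^1$. Then
$$\|a_j-a_1\|\ge\langle\eta_k,a_j-a_1\rangle=\tfrac12\sum_{n\ge k}\lambda_n^j\longrightarrow\tfrac12.$$
This contradicts the bound $1/4$ on the diameter. □

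Corollary 5.1 and Theorem 6.3 together prove Theorem 1.1.

By Theorem 5.2(ii), the set $K$ in Theorem 6.3 cannot be taken compact when $Y=\ell^1$. For spaces containing $c_0$, the smallest number of scenarios allowed by Theorem 5.2(i) is enough.

**Theorem 6.4.** *Let $D$ be infinite-dimensional and let $Y$ contain an isomorphic copy of $c_0$. There are lower admissible data with $P\equiv D$, $Q\equiv K=\{0,1\}$ and $F$ as in Theorem 6.3(iii) for which (PQOP) has no solution.*

*Proof.* The hyperplane $E$ also contains a copy of $c_0$. Choose a linear map $J:c_0\to E$ and $\delta>0$ with $\delta\|s\|\le\|Js\|\le\|s\|$. Let $b_n$ be the image of the $n$th unit vector. For $y\in\{0,1\}$, put
$$G(y):=\Big\{Js+y\Big(1+\sum_n2^{-n}s_n\Big)e:s\in B_{c_0}\Big\},$$
$$H(t):=\Big\{\sum_kw_k\big[\tfrac12\ell_k(t)^2e-\ell_k(t)b_k\big]\Big\}.$$
These mappings satisfy the assumptions of Proposition 6.2. Apply it with $\varepsilon=\delta/2$.

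Suppose that $x$ is a solution. Fix $y\in\{0,1\}$, and take the corresponding $\xi\in\Xi$ from Proposition 6.2(iii). Completing squares and using Lemma 6.1, we get $\ell_n(x)=\langle\xi,b_n\rangle$ for all $n$. On $G(y)$, the functional $\xi$ therefore takes the values
$$y+\sum_n\big(\ell_n(x)+y2^{-n}\big)s_n.$$
If $(s^j)$ parametrizes a minimizing sequence, then $|s_n^j|\to1$ for each $n$ with a nonzero coefficient. If there were infinitely many such $n$, then, since $s^1\in c_0$, the sequence in $G(y)$ would have diameter at least $\delta$. Proposition 6.2(iii) excludes this.

Hence $\ell_n(x)=-y2^{-n}$ for all large $n$. This cannot hold for both $y=0$ and $y=1$. □

**Remark 6.5.** Theorems 6.3 and 6.4 concern (PQOP) under the KKM condition (H4). The examples are not claimed to satisfy the stronger quasiconvex-like condition of [7, Corollary 3.15]. We also leave open whether the dimension or reflexivity assumption in Corollary 4.1 is necessary for the two inclusion problems.
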